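# Internal Tree Search by Two Lookups

Claude

*Autonomous unpublished manuscript*

## Abstract

Fukushima and Suzuki (2026) proved that norm-bounded softmax Transformers can execute greedy search, reward-ordered depth-first search (DFS), and DFS over a generated tree. We give a simpler proof. For the central case, DFS on an explicit tree, the controller consists of two attention heads followed by one rounding step. Each head is a lookup with a default: its first choice scores about 4, its default scores 3, and all other tokens score less. The first lookup removes visited nodes from consideration. The second finds the best remaining child and defaults to the parent. We recover all three approximation theorems with the original token layouts and norm budgets, under slightly weaker conditions on the attention scores.

## 1. Introduction

A language model that searches a tree of intermediate thoughts is usually steered by an external program (Yao et al., 2023). Fukushima and Suzuki (2026), abbreviated FS below, showed that a small Transformer can do the steering itself. Their main result is an approximation theorem in three parts (FS, Theorems 3.1–3.3). Its central part says that two softmax layers reproduce every step of reward-ordered DFS exactly, with token dimension logarithmic in the size of the tree.

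Their proof follows the control flow of DFS. One head detects visited nodes. A feed-forward network (FFN) makes this signal into an exact bit and forms products of the bit, a reward, and an embedding. Three more heads compute a forward move, a backward move, and a routing signal. A second network chooses between the moves and rounds. The verification occupies seven lemmas (FS, Lemmas B.5–B.11).

Most of this machinery can be removed. Whichever way the search moves, the prefix already contains a token holding the next node together with its parent. It is enough to rank that token first and copy it. Two lookups do so:

1. Each token looks for a visit to its own node, and defaults to the record of its parent. It receives zero in the first case and the parent's embedding in the second.
2. The last token looks for the highest-reward token that received the current node's embedding, and defaults to a visit to the current node's parent.

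### 1.1. Contributions

**A two-head proof for DFS.** We replace four heads by two and remove the intermediate network, the products, and the routing step. The correctness of both kinds of move is read from one table of scores.

**The full approximation theorem.** Greedy search needs only a simplified second lookup. Generated trees reuse the same table, with four auxiliary heads to carry the continuous thoughts. Every head and every FFN is given by a formula, and no lemma of FS is used.

### 1.2. Related work

**Transformer constructions for DFS.** The problems, the model, and the statements we reprove are due to FS. We also keep their plan of detecting visits in the first layer and selecting in the second. Dutta et al. (2026) simulate DFS with hard attention and one-hot vertices, using an FFN to choose between a forward head and a backtracking head.

Closest in spirit is Ma and Sojoudi (2026), where backtracking is always available but has a lower output logit than any unvisited child. They use separate forward and backward heads with linear attention, in dimension linear in the number of vertices, and have no rewards. Yang et al. (2026) use a related competition between logits in an interactive setting. These results concern other models and do not yield the theorems of FS. Here the competition takes place inside one softmax.

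**Standard devices.** A default token with an intermediate score appears in Tracr (Lindner et al., 2023); our defaults depend on the query and return useful data. Rounding a concentrated softmax with ReLUs is standard (Yang et al., 2025) and is also used by FS. From FS we take the recovery of the constant 1 from a sign embedding. Appendix A.4 subtracts attention heads, as does differential attention (Ye et al., 2024).

## 2. Problem Formulation and Model Interface

We restate the setting of FS, writing $\Delta$ for their $\Delta_{\rm gap}$ and $n$ for their branching bound $C$. All implicit constants are universal.

### 2.1. Trees, rewards, and embeddings

An instance is a rooted tree with at most $S$ nodes. The root has the dummy parent $0$. Rewards satisfy $|r(v)|\le R$, and the rewards of siblings differ by at least $\Delta>0$.

A *sign vector* in $\mathbb R^m$ has entries $\pm1/\sqrt m$. Each node, and each of the two fixed symbols $0$ and $\mathrm{eos}$, has a sign vector $a_q\in\mathbb R^d$, with
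$$|\langle a_q,a_{q'}\rangle|\le\varepsilon<1/2\qquad(q\ne q').$$
Such vectors exist with $d=O(\varepsilon^{-2}\log(S+2))$. Our proofs apply to any given family in any dimension.

The *greedy walk* starts at the root and moves to the highest-reward child until it reaches a leaf. The *DFS walk* starts at the root and moves to the highest-reward unvisited child if there is one, and otherwise to the parent. It ends when it is at the root and no unvisited child remains.

### 2.2. Teacher-forced search tokens

The input is a matrix whose columns are the memory tokens followed by the correct search tokens so far. The target is the next search token. Each column is either the *record* $m_v$ of a node $v$ or a *state* marking a visit to $v$. Thus $v$ is visited exactly when the input contains a state of $v$. Every input has at most $3S$ columns. The scratch block $h$ is zero in all tokens.

**Problem I: greedy search.** Tokens have blocks $(P,C,r,\chi;h)$ with $h\in\mathbb R^{2d}$, so their dimension is $p=4d+2$. Put
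$$m_v=(a_{\mathrm{par}(v)},a_v,r(v),1;0),\qquad s_v=(0,a_v,0,0;0).$$
The memory contains $m_v$ for each non-root node. The search tokens are the states along the greedy walk.

**Problem II: DFS on an explicit tree.** Tokens have blocks $(P,C,W,r,\chi_{\rm mem},\chi_{\rm st};h)$ with $h\in\mathbb R^{d+3}$, so $p=4d+6$. Put
$$m_v=(a_{\mathrm{par}(v)},a_v,0,r(v),1,0;0),\qquad s_v=(a_{\mathrm{par}(v)},0,a_v,0,0,1;0).$$
The memory contains $m_v$ for every node, including the root. The search tokens are the states along the DFS walk.

**Problem III: DFS on a generated tree.** Each node $u$ has at most $n$ ordered children and a thought $z_u\in\mathbb R^d$ with $\|z_u\|_2\le Z$. Tokens have blocks $(z,z_{\rm src},P,U,V,r,\phi,b,\iota;h)$ with $\phi\in\mathbb R^{n+1}$ and $h\in\mathbb R^{7d+5}$, so $p=12d+n+9$. For $b\in\{0,1\}$ and $v$ the $j$-th child of $u$, put
$$\begin{aligned}
s_{u,b}&=(z_u,z_u,a_{\mathrm{par}(u)},a_u,0,0,e_1,b,1;0),\\
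m_v&=(z_v,z_u,a_{\mathrm{par}(u)},a_u,a_v,r(v),e_{j+1},0,1;0).
\end{aligned}$$
A fixed front end reveals the tree by writing three registers $(G_z,G_v,G_r)$ inside $h$. In a column with $U=a_u$ and $\phi=e_j$, it writes $(z_v,a_v,r(v))$ if $u$ has a $j$-th child $v$, and $(0,a_{\rm eos},0)$ otherwise.

There is no memory, and the first token is $s_{\mathrm{root},0}$. If the last column has $b=0$ and proposes a child $v$, the target is $m_v$; this is a *generation step*. Otherwise all children of the current node have records, and the teacher makes the next DFS move, say to $u^+$. In this *control step* the target is $s_{u^+,0}$ for a forward move and $s_{u^+,1}$ for a backward move.

### 2.3. Controller classes and risks

An attention layer with $J$ heads is the unmasked map
$$X\mapsto X+\sum_{i=1}^J V_iX\,\mathrm{softmax}(X^\top B_iX),\qquad \|V_i\|_{\rm op}\le\Lambda_V,\quad\|B_i\|_{\rm op}\le\Lambda_B,$$
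with columnwise softmax. An FFN is a ReLU network $\psi:\mathbb R^p\to\mathbb R^p$, applied to each column without a skip connection. It has $L_{\rm ffn}$ affine layers and width at most $W_{\rm ffn}$. Its operator norms and bias entries are bounded by $\Lambda_{\rm ffn}$, and $\|\psi(x)\|_2\le c_{\rm ffn}\|x\|_2$ for all $x$.

The class $\mathcal F(\mathbf\Lambda)$ consists of alternating compositions of $K+1$ FFNs and $K$ attention layers, applied after the front end in Problem III. The prediction is the last output column.

Given a distribution on instances, the risk is half the expected sum of squared prediction errors along the trajectory. The teacher is deterministic, so the approximation error $\mathcal E_{\rm app}$ is the infimum of the risk over $\mathcal F(\mathbf\Lambda)$. Let $L_{\max}$ be the largest number of steps in a trajectory.

## 3. Approximation Analysis

Set $M=1+R+\Delta+Z$, where $Z=0$ in Problems I and II. All three theorems assume
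$$L_{\rm ffn}\ge2,\quad W_{\rm ffn}\gtrsim p,\quad\Lambda_V\gtrsim1,\quad\Lambda_B\gtrsim\frac{\log(2S)}{\Delta},\quad\Lambda_{\rm ffn}\gtrsim\sqrt M,\quad c_{\rm ffn}\gtrsim M.\tag{1}$$
The proofs are in Appendix A.

In Problem I, one head matches the current node against the parent blocks, and a small multiple of the reward breaks the tie.

**Theorem 3.1 (Greedy search).** *In Problem I, assume (1) and $K=J=1$. Some $F\in\mathcal F(\mathbf\Lambda)$ predicts the target exactly at every step of every instance. Hence $\mathcal E_{\rm app}=0$.*

In Problem II, each layer performs one of the two lookups.

**Theorem 3.2 (DFS on an explicit tree).** *In Problem II, assume (1), $K=2$, and $J\ge1$. Some $F\in\mathcal F(\mathbf\Lambda)$ predicts the target exactly at every step of every instance. Hence $\mathcal E_{\rm app}=0$.*

In Problem III, the heads that move thoughts cancel exactly on generation steps.

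**Theorem 3.3 (DFS on a generated tree).** *In Problem III, assume (1), $K=2$, and $J=3$. Some $F\in\mathcal F(\mathbf\Lambda)$ is exact on all generation steps, and exact on all control steps outside the two thought blocks. Moreover,*
$$\mathcal E_{\rm app}\lesssim Z^2L_{\max}\min\{1,\ S^2e^{-\Delta\Lambda_B/400}\}.$$

These statements contain Theorems 3.1–3.3 of FS. Their hypotheses agree with ours, except that they take $J=3$ in Problem II and require $\Lambda_B$ to dominate, respectively,
$$\frac{\log(2S)}{(1-2\varepsilon)\Delta},\qquad\frac{\log(2S)\max\{1,\Delta^{-1}\}}{1-2\varepsilon},\qquad\frac{\log((n+2)S)}{\gamma},$$
where $\gamma=\min\{1-\varepsilon,(1-2\varepsilon)\Delta\}\le\Delta$. Each quantity is at least $\log(2S)/\Delta$. Their error bound in Problem III has $((n+2)S)^2e^{-\Omega(\gamma\Lambda_B)}$ inside the minimum, and so follows from ours.

FS also derive excess-risk and rollout guarantees. Those arguments use the constructions only through the budgets and $\mathcal E_{\rm app}$, so they apply unchanged, and we do not repeat them.

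## 4. Conclusion

The conditional statement in DFS can be carried out by the ordering of attention scores. Removing visited nodes and backtracking then become two uses of the same operation, a lookup with a default. On explicit trees, the only nonlinear FFN that DFS needs is the final rounding.

## A. Approximation Analysis: Full Constructions

### A.1. Rounding, scaling, and softmax

**Constants.** Put
$$\beta=\frac{M\Lambda_B}{100},\qquad g=\frac{\Delta}{4M}\le\frac14,\qquad\delta=3Se^{-\beta g/2}=3Se^{-\Delta\Lambda_B/800}.$$
We take the constant for $\Lambda_B$ in (1) large enough that $\delta\le1/32$.

**FFNs.** Let $\sigma$ be the ReLU. Say that a map has *cost* $\kappa$ if it equals $A_2\sigma(A_1x)$ with $O(p)$ hidden units and $\|A_1\|_{\rm op}\|A_2\|_{\rm op}\le\kappa$. By homogeneity, both norms can be taken to be at most $\sqrt\kappa$. Stacking hidden units shows that costs add when two maps are added. Composing with a linear map multiplies the cost by at most its norm.

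The identity $\sigma(x)-\sigma(-x)$ has cost 2. For $t\in\mathbb R^m$ with $m=O(p)$, a scalar $s$, and $\mathbf e=(1,\dots,1)/\sqrt m$, the map
$$\mathrm{clip}(t,s)=\sigma(t+s\mathbf e)-\sigma(t-s\mathbf e)-\sigma(s\mathbf e)$$
has cost $O(1)$. For $s\ge0$ it truncates each coordinate of $t$ to $[-s/\sqrt m,s/\sqrt m]$. In particular, for a sign vector $a$,
$$\|t-a\|_\infty\le\frac1{2\sqrt m}\quad\Longrightarrow\quad\mathrm{clip}(2t,1)=a.\tag{2}$$

**Heads.** We specify a head by a bilinear score $q(y,x)$ and a value that is linear in $y$. The head adds to column $x$ the average of the values of the columns $y$, with weights proportional to $e^{\beta q(y,x)}$. A subscript indicates the column from which a block is read. Unused heads have value zero.

**Lemma A.1 (Budget).** *Consider a controller with $K$ layers of $J$ such heads, whose scores have operator norm at most $100$ and whose values have operator norm $O(1)$. Suppose its first FFN has cost $O(1)$, its last has cost $O(M)$, and any other is the identity. Then the function it computes lies in $\mathcal F(\mathbf\Lambda)$.*

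*Proof.* Multiply the output of the first FFN by $\sqrt M$, divide all logit matrices by $M$, and divide the input of the last FFN by $\sqrt M$. The attention weights and the output do not change. The logit matrices now have norm at most $100\beta/M=\Lambda_B$. Every FFN has cost $O(M)$, hence layer norms $O(\sqrt M)$ and growth constant $O(M)$. If $L_{\rm ffn}>2$, insert identity layers, using $\sigma\circ\sigma=\sigma$. ∎

A nonempty set of columns *wins with margin* $\mu$ if each of its scores exceeds every score outside it by at least $\mu$.

**Lemma A.2 (Softmax error).** *Suppose the winning columns share one value, and all values have size at most $D$ in some norm. The head returns the shared value with error at most $2D\delta$ if the margin is $g/2$, and at most $2Dg\delta$ if the margin is $1$.*

*Proof.* With margin $\mu$, the other columns have total weight at most $3Se^{-\beta\mu}$. For $\mu=g/2$ this equals $\delta$. Since $\delta\le1/32$, we have $\beta/2\ge1/g$, and so $3Se^{-\beta}\le\delta e^{-\beta/2}\le\delta e^{-1/g}\le g\delta$. ∎

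For values that are sign vectors or zero, we apply the lemma block by block in the maximum norm.

### A.2. Problem I: greedy search

*Proof of Theorem 3.1.* The first FFN replaces $\chi$ by $\langle\mathbf e,\sigma(C)+\sigma(-C)\rangle$, which equals 1 in every column. Let $H$ be a $d$-dimensional scratch block. The head has score
$$4\langle P_y,C_x\rangle+r_y\chi_x/(4M)$$
and adds $C_y$ to $H$.

Let the last column be $s_u$. The record of a child $v$ of $u$ scores $4+r(v)/(4M)\ge15/4$, and every other column scores at most $9/4$. Hence the best child wins with margin $g$. By Lemma A.2 and (2), the last FFN $(0,\mathrm{clip}(2H,\chi),0,0;0)$ outputs its state. Lemma A.1 gives the budget. ∎

### A.3. Problem II: DFS on an explicit tree

**The controller.** Let $H$ be a $d$-dimensional scratch block. The first two FFNs are the identity. The two heads are:

| Layer | Score | Value |
|---|---|---|
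| 1 | $4\langle W_y,C_x+W_x\rangle+3\langle C_y,P_x\rangle$ | add $C_y$ to $H$ |
| 2 | $4\langle H_y,W_x\rangle+3\langle W_y,P_x\rangle+r_y\chi_{{\rm st},x}/(4M)$ | add $(P_y,\,C_y+W_y)$ to $(C,H)$ |

The last FFN outputs
$$\big(\mathrm{clip}(2C,\chi_{\rm st}),\ 0,\ \mathrm{clip}(2H,\chi_{\rm st}),\ 0,\ 0,\ \chi_{\rm st};\ 0\big).$$

The purpose of the first head is to ensure that every record or state $y$ of a node $v$ satisfies
$$\|H_y-H_v^\circ\|_\infty\le\frac{2g\delta}{\sqrt d},\qquad H_v^\circ=\begin{cases}0&\text{if $v$ is visited,}\\a_{\mathrm{par}(v)}&\text{otherwise.}\end{cases}\tag{3}$$
We state the analysis of the second head separately, since Problem III uses it too.

**Lemma A.3 (One score selects the move).** *Let the next DFS move be from $u$ to $u^+$, and let all children of $u$ have records. Assume (3), and that $(W,r)$ equals $(0,r(v))$ on the record of $v$ and $(a_v,0)$ on its states. Under the score*
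$$4\langle H_y,a_u\rangle+3\langle W_y,a_{\mathrm{par}(u)}\rangle+r_y/(4M),$$
*the record of $u^+$ wins if the move is forward, and the states of $u^+$ win if it is backward. In both cases the margin is $g/2$.*

*Proof.* With $H^\circ$ in place of $H$, the scores are:

| Column | Score |
|---|---|
| record of an unvisited child $v$ of $u$ | $4+r(v)/(4M)\ge15/4$ |
| state of $\mathrm{par}(u)$ | $3$ |
| any other record | at most $9/4$ |
| any other state | at most $3/2$ |

If $u$ has an unvisited child, the best one wins with margin $g$. Otherwise $u$ is not the root, so its parent has been visited, and the parent's states win with margin $3/4\ge g$. Restoring $H$ changes each score by at most $4\|H_y-H_v^\circ\|_2\le8g\delta\le g/4$. ∎

*Proof of Theorem 3.2.* Every record or state of $v$ has $(P,C+W)=(a_{\mathrm{par}(v)},a_v)$. Take such a column as the query in layer 1. The states of $v$ score 4, the record of $\mathrm{par}(v)$ scores 3, and all other columns score at most 2. If $v$ is visited, its states win, and their value is $C_y=0$. If not, $v$ is not the root, so the record of $\mathrm{par}(v)$ exists and wins, with value $a_{\mathrm{par}(v)}$. The margin is 1, so Lemma A.2 gives (3).

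In layer 2, the score at the last column $s_u$ is that of Lemma A.3. All winners therefore have value $(a_{\mathrm{par}(u^+)},a_{u^+})$. Before this layer, the last column has $C=0$ and, by (3), $\|H\|_\infty\le2g\delta/\sqrt d$. Afterwards, by Lemma A.2, each coordinate of $(C,H)$ is within $4\delta/\sqrt d<1/(2\sqrt d)$ of the winning value. By (2), the output is exactly $s_{u^+}$. Lemma A.1 gives the budget. ∎

### A.4. Problem III: DFS on a generated tree

**Preprocessing.** Besides the front-end registers, $h$ has room for five vectors $W,P',H,P^+,U^+\in\mathbb R^d$ and two scalars $c,b^+$. Write $\phi^{(j)}$ for the $j$-th coordinate of $\phi$. The first FFN keeps its input and fills in
$$W=\mathrm{clip}(U,\phi^{(1)}),\qquad P'=\mathrm{clip}(P,\phi^{(1)})+U-W,\qquad c=\iota-\sigma(\theta)+\sigma(\theta-\iota),$$
where $\theta=2\iota-2\langle G_v,a_{\rm eos}\rangle-3b$. Its cost is $O(1)$.

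Now $(W,r)$ is as in Lemma A.3, and every record or state of $v$ has
$$(P',V+W,z)=(a_{\mathrm{par}(v)},a_v,z_v).\tag{4}$$
If $b=0$ and $G_v\ne a_{\rm eos}$, then $\theta\ge1$; otherwise $\theta\le0$. So the last column has $c=0$ on generation steps and $c=1$ on control steps.

**Attention layers.** Write $w=(G_z,z_{\rm src})$; this pair of blocks will hold the two output thoughts. Define the scores
$$\begin{aligned}
q&=4\langle H_y,U_x\rangle+3\langle W_y,P_x\rangle+r_y\iota_x/(4M),\\
\ell&=2\langle U_y,U_x\rangle+2\langle (G_v)_y,(G_v)_x\rangle,\\
\tau_j&=40\,c_x\big(\langle P_y,a_0\rangle+\phi_y^{(j)}\big),\qquad j=1,2.
\end{aligned}$$
The middle FFN is the identity. Heads 1a–1c form the first layer, and 2a–2c the second.

| Head | Score | Value |
|---|---|---|
| 1a | $\langle4W_y+3V_y,\,V_x+W_x\rangle$ | add $U_y-W_y$ to $H$ |
| 1b | $\ell$ | add $-w_y$ to $w$ |
| 1c | $\ell+\tau_1$ | add $w_y$ to $w$ |
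| 2a | $q$ | add $(z_y,z_y)$ to $w$, and $(P'_y,\,V_y+W_y,\,2\phi^{(1)}_y-\iota_y)$ to $(P^+,U^+,b^+)$ |
| 2b | $q+\tau_1$ | add $(0,-z_y)$ to $w$ |
| 2c | $q+\tau_2$ | add $(-z_y,0)$ to $w$ |

The second layer does not read $w$, so changes to $w$ matter only in the last column.

**Final FFN.** Let $Q$ consist of $n+1$ columns of a normalized Sylvester–Hadamard matrix of order less than $2(n+1)$. Then $Q^\top Q=I$ and each $Qe_j$ is a sign vector. Let $T$ be the shift $e_j\mapsto e_{j+1}$, with $Te_{n+1}=0$, and put $\bar c=\iota-c$. The last FFN keeps $\iota$, clears $h$, and outputs
$$\begin{aligned}
(z,z_{\rm src})&\leftarrow w, & V&\leftarrow\mathrm{clip}(G_v,\bar c),\\
P&\leftarrow\mathrm{clip}(P,\bar c)+\mathrm{clip}(2P^+,c), & r&\leftarrow\mathrm{clip}(G_r,R\bar c),\\
U&\leftarrow\mathrm{clip}(U,\bar c)+\mathrm{clip}(2U^+,c), & b&\leftarrow\tfrac12\big(c+\mathrm{clip}(2b^+,c)\big),\\
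\phi&\leftarrow ce_1+TQ^\top\mathrm{clip}(Q\phi,\bar c).
\end{aligned}$$
Its cost is $O(1+R)$, so Lemma A.1 gives the budget.

*Proof of Theorem 3.3.* Let $x$ be the last column.

*Generation steps.* Here $c_x=0$, so $\tau_1=\tau_2=0$. In each layer the heads that write to $w$ have identical weights, and their contributions to $w$ sum to zero. Thus $w$ is unchanged, and the final FFN outputs the proposed record exactly.

*Control steps: discrete blocks.* In head 1a, a query belonging to a node $v$ gives score 4 to the states of $v$, score 3 to its record, and at most 2 to all other columns. The states have value $0$ and the record has value $a_{\mathrm{par}(v)}$, so (3) holds.

Whether $x$ is a record or a state, $(P_x,U_x)=(a_{\mathrm{par}(u)},a_u)$ for the current node $u$. Hence Lemma A.3 applies to head 2a. By (4), its winners contribute $(a_{\mathrm{par}(u^+)},a_{u^+},\pm1)$ to $(P^+,U^+,b^+)$, with sign $+$ exactly for a backward move. By Lemma A.2 and (2), all output blocks other than the thoughts are exact.

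*Control steps: thoughts.* In head 1b, the columns that agree with $x$ in $U$ and $G_v$ win with margin 1. These two blocks determine $w$, so the winners have $w_y=w_x$.

Let $f$ be the first child of the root; its record precedes every control step. The term $\tau_1$ equals 80 on the states of the root, and $\tau_2$ equals 80 on $m_f$. Each is at most 60 elsewhere. Since $|q|,|\ell|\le8$, the states of the root win heads 1c and 2b, and $m_f$ wins head 2c, all with margin 1. A state of the root has $w=(z_f,z_{\rm root})$.

Adding the winning values of heads 1b, 1c, 2a, 2b, and 2c to $w_x$ gives
$$w_x-w_x+(z_f,z_{\rm root})+(z_{u^+},z_{u^+})-(0,z_{\rm root})-(z_f,0)=(z_{u^+},z_{u^+}),$$
which is the target. By Lemma A.2, each of these five heads has Euclidean error at most $2\sqrt2Z\delta$ in $w$. The risk is therefore $O(Z^2L_{\max}\delta^2)$. Since $\delta^2=9S^2e^{-\Delta\Lambda_B/400}\le1$, the stated bound follows. ∎
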